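\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\H{\mathcal{H}}
\def\S{\mathfrak{S}}
\def\A{\mathcal{A}}
\def\N{\mathbb{N}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\pmaj}[1]{\stackrel{\,#1}{\prec}}
\newcommand{\rt}[1]{\rho^{(#1)}}
\newcommand{\pt}[1]{p^{(#1)}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Exact bounds for Schur concave functions under partial majorization of quantum and classical states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\rho$ be a quantum state, $1\leq m<\rank\rho$ and $\varepsilon\in[0,1]$. We determine the infimum of an arbitrary Schur concave function over the states that are $m$-partially majorized by $\rho$ and lie within trace distance $\varepsilon$ of $\rho$. It equals the infimum over an explicit one-parameter family of states. For a quasi-concave function, finitely many explicit members of the family suffice. Thus the bound of Shirokov \cite{Sh}, known to be attained for special states, is replaced by an equality valid for every state. The same result is proved for vicinities defined by the hockey-stick divergences.

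We apply it to the maximal loss of von Neumann entropy in the absence of a distance constraint. For the Gibbs state of an oscillator with mean number of quanta $N\geq1$, this loss lies between $z^m\ln2$ and $2z^m$, where $z=N/(N+1)$, while the earlier bound grows like $z^m\ln N$ for large $N$. For power-law spectra we find its exact asymptotics, which is smaller than the earlier bound by a factor of order $\ln m$. The corresponding estimates of the sufficient majorization rank are derived.

The main theorem also holds for probability distributions with finitely or countably many outcomes.
\end{abstract}

\tableofcontents

\section{Introduction}

Let $K_k(\sigma)$ denote the sum of the $k$ largest eigenvalues of a quantum state $\sigma$. One writes $\sigma\prec\rho$, and says that $\rho$ \emph{majorizes} $\sigma$, if
\begin{equation}\label{maj}
K_k(\sigma)\leq K_k(\rho)
\end{equation}
for every $k\in\N$. A function $f$ of a state is \emph{Schur concave} if $\sigma\prec\rho$ implies $f(\sigma)\geq f(\rho)$ \cite{MOA}. The von Neumann, R\'enyi and Tsallis entropies are the standard examples.

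If (\ref{maj}) is known only for $k\leq m$ then, following \cite{FCB}, we say that $\rho$ \emph{$m$-partially majorizes} $\sigma$ and write $\sigma\pmaj{m}\rho$. Now $f(\sigma)$ may fall below $f(\rho)$. For finite $f(\rho)$, the largest possible loss near $\rho$ is
\begin{equation}\label{D}
D_f(\rho,m,\varepsilon)\doteq\sup\left\{f(\rho)-f(\sigma)\,\left|\,\sigma\pmaj{m}\rho,\ \tfrac12\|\rho-\sigma\|_1\leq\varepsilon\right.\right\}.
\end{equation}

Two extreme cases of this problem have long been understood. Without the condition $\sigma\pmaj{m}\rho$, the trace-norm ball has a greatest element for majorization. It was found by Hanson and Datta \cite{HD} and by Horodecki, Oppenheim and Sparaciari \cite{HOS}; the case of the Shannon entropy goes back to Ho and Yeung \cite{HY}. For $m=1$ and $\varepsilon=1$ one has the classical problem of minimizing the entropy when the largest probability is given; see Feder and Merhav \cite{FM}. Related work treats balls in other $\ell^p$-norms \cite{MBHB} and best approximation within sets defined by full majorization \cite{Taut}.

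In \cite{FCB}, Shirokov estimated (\ref{D}) for the von Neumann entropy under rank and energy constraints. In \cite[Theorem 1]{Sh} he proved for every Schur concave $f$ that
\begin{equation}\label{old}
D_f(\rho,m,\varepsilon)\leq f(\rho)-f(\rho_{m,\varepsilon}),
\end{equation}
where $\rho_{m,\varepsilon}$ is obtained from $\rho$ by moving weight at most $\varepsilon$ from the end of the spectrum to the $(m+1)$-th eigenvalue. He also showed that for each $m$ and $\varepsilon$ equality holds for suitably chosen $\rho$. To our knowledge, (\ref{old}) is the best general estimate available. However, the enlarged eigenvalue may exceed the $m$-th one, and then $\rho_{m,\varepsilon}$ is not admissible in (\ref{D}).

In this article we compute (\ref{D}) for every state. The admissible set need not have a greatest element, because one can flatten the first $m$ eigenvalues in order to make room for larger eigenvalues after them. We show that a single real parameter describes this trade-off completely.

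In Section 3, we list all the maximal admissible spectra.

In Section 4, we prove for $1\leq m<\rank\rho$ that
$$
D_f(\rho,m,\varepsilon)=\sup_{t\in I}\left\{f(\rho)-f(\rt{t})\right\}
$$
with an explicit interval $I$ and explicit states $\rt{t}$ (Theorem \ref{main}). For quasi-concave $f$, the interval can be replaced by an explicit finite set. The theorem also covers the constraints $\Tr[\sigma-\gamma\rho]_+\leq\varepsilon$ with $\gamma\geq1$, of which the trace distance constraint is the case $\gamma=1$. We then show that, for the entropies named above, (\ref{old}) is strict whenever $\rho_{m,\varepsilon}$ is not admissible. We also replace the sufficient conditions in \cite{Sh} for the vanishing of (\ref{D}) by a necessary and sufficient one.

In Section 5, we consider the von Neumann entropy with no distance constraint. For Gibbs states with a large mean number of quanta, and for power-law spectra with large $m$, the r.h.s. of (\ref{old}) exceeds the true value by an unbounded factor. We draw the consequences for the sufficient majorization rank introduced in \cite{Sh}.

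Section 6 contains the version for probability distributions, and Section 7 summarizes the results.

\section{Preliminaries}

Let $\S(\H)$ be the set of states on a separable Hilbert space $\H$ of finite or infinite dimension. The \emph{spectrum} of a state is the non-increasing sequence of its eigenvalues, counted with multiplicity and completed by zeros if necessary. Majorization of non-increasing probability distributions on $\N$ is defined by comparing partial sums, as in (\ref{maj}). We write $[x]_+$ for the positive part of a number or of a self-adjoint operator.

Throughout the article $\rho$ is a state with the spectral representation
\begin{equation}\label{sp}
\rho=\sum_{i=1}^np_i|\varphi_i\rangle\langle\varphi_i|,\qquad p_1\geq p_2\geq\dots>0,\qquad n=\rank\rho\leq+\infty.
\end{equation}
We put $p_i=0$ for $i>n$, $\,P_k=p_1+\dots+p_k$, $\,P_0=0$ and $d_k=1-P_k$.

For $\varepsilon\in[0,1]$ and $\gamma\geq1$ let
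$$
U^\gamma_\varepsilon(\rho)\doteq\{\sigma\in\S(\H)\,|\,\Tr[\sigma-\gamma\rho]_+\leq\varepsilon\}.
$$
The quantity $\Tr[\sigma-\gamma\rho]_+$ is the \emph{hockey-stick divergence} (see \cite{HT}). For $\gamma=1$ it equals $\frac12\|\rho-\sigma\|_1$. Also, $U^\gamma_0(\rho)=\{\sigma\,|\,\sigma\leq\gamma\rho\}$ and $U^\gamma_1(\rho)=\S(\H)$.

As in \cite{HD,Sh}, we pass from states to spectra by an inequality of Mirsky type \cite{Mirsky}. If $\{q_i\}$ is the spectrum of $\sigma$ then
\begin{equation}\label{Mir}
\sum_i[q_i-\gamma p_i]_+\leq\Tr[\sigma-\gamma\rho]_+.
\end{equation}
Indeed, the operator $\gamma\rho+[\sigma-\gamma\rho]_+$ dominates both $\sigma$ and $\gamma\rho$. By the min-max principle its ordered eigenvalues satisfy $b_i\geq\max\{q_i,\gamma p_i\}$. So the l.h.s. of (\ref{Mir}) is at most $\sum_i(b_i-\gamma p_i)$, which is the r.h.s.

Functions on $\S(\H)$ may take the values $\pm\infty$. A function $f$ is \emph{quasi-concave} if its value at a convex combination of two states $\sigma,\omega$ is at least $\min\{f(\sigma),f(\omega)\}$. We call a Schur concave function \emph{strictly Schur concave} if $f(\omega)<f(\sigma)$ whenever $\sigma\prec\omega$ are finite rank states with different spectra.

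The von Neumann entropy is $S(\rho)=\sum_i\eta(p_i)$, where $\eta(x)=-x\ln x$ and $\eta(0)=0$. It is quasi-concave and strictly Schur concave. The same is true of the R\'enyi and Tsallis entropies of any order $\alpha\in(0,1)\cup(1,+\infty)$, since they are strictly monotone functions of $\Tr\rho^\alpha$ in the appropriate direction.

\smallskip
\textbf{Note:} If $m\geq n$ then $\sigma\pmaj{m}\rho$ implies $\sigma\prec\rho$, so $D_f(\rho,m,\varepsilon)=0$. We therefore assume $1\leq m<n$ unless otherwise stated.

\section{Partial majorization and maximal spectra}

Fix $m$, $\varepsilon$ and $\gamma$. Let $\A$ be the set of non-increasing probability distributions $q=\{q_i\}_{i\in\N}$, with partial sums $Q_k$, such that
\begin{equation}\label{A}
Q_k\leq P_k\quad(k\leq m),\qquad\sum_i[q_i-\gamma p_i]_+\leq\varepsilon.
\end{equation}
For $t\geq0$ put
$$
c_k(t)\doteq\sum_{i=1}^k[t-\gamma p_i]_+,\qquad c_0(t)=0.
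$$
This function is nondecreasing and convex in $t$, and also in $k$. Let $\tau$ be the largest $t$ such that
\begin{equation}\label{tau}
mt\leq P_m,\qquad t\leq d_m,\qquad c_{m+1}(t)\leq\varepsilon.
\end{equation}
Explicitly,
$$
\tau=\min\left\{\frac{P_m}{m},\ d_m,\ \min_{0\leq j\leq m}\frac{\varepsilon+\gamma(P_{m+1}-P_j)}{m+1-j}\right\}.
$$
Our parameter runs over the interval
$$
I\doteq[\,p_m,\ \max\{p_m,\tau\}\,].
$$
Since $mp_m\leq P_m$ and $c_m(p_m)=0$, every $t\in I$ satisfies $mt\leq P_m$ and $c_m(t)\leq\varepsilon$. If $\tau>p_m$ then every $t\in I$ satisfies all of (\ref{tau}).

We specify distributions through their partial sums, as is done for the steepest approximation in \cite{HOS}. For $t\in I$ and $k=0,1,2,\dots$ let
\begin{equation}\label{L}
\begin{gathered}
M_t(k)\doteq P_m+(k-m)t-[c_k(t)-\varepsilon]_+,\\[2pt]
L_t(k)\doteq\begin{cases}\min\{P_k,M_t(k)\}&\text{if }k\leq m\\ \min\{1,M_t(k)\}&\text{if }k>m,\end{cases}
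\end{gathered}
\end{equation}
and let
$$
\pt{t}_i\doteq L_t(i)-L_t(i-1),\qquad i\in\N.
$$
The last term of $M_t(k)$ vanishes for $k\leq m$. Hence $L_t(0)=0$ and $L_t(m)=P_m$. Informally, $\pt{t}$ has a plateau of height $t$ at the position $m$. The plateau is continued to the right for as long as the normalization and the second constraint in (\ref{A}) permit.

\begin{proposition}\label{front}
The maximal elements of $\A$ with respect to majorization are exactly the distributions $\pt{t}$, $t\in I$. Every element of $\A$ is majorized by one of them. If $\tau>p_m$ then $m\geq2$ and
\begin{equation}\label{inc}
L_t(m-1)=P_m-t,\qquad L_t(m+1)=P_m+t\qquad\forall t\in I,
\end{equation}
so these distributions are pairwise incomparable. In particular, $\A$ has a greatest element if and only if $\tau\leq p_m$.
\end{proposition}

\begin{proof}
Let $\tau>p_m$. Then $P_m>mp_m$, so $m\geq2$. The first equality in (\ref{inc}) holds because $P_m-t\leq P_{m-1}$, and the second follows from (\ref{tau}).

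By Lemmas \ref{feas} and \ref{dom} below, each $\pt{t}$ lies in $\A$ and each $q\in\A$ is majorized by some $\pt{s}$. So every maximal element has the stated form. Conversely, if $\pt{t}\prec q\in\A$ then $\pt{t}\prec q\prec\pt{s}$ for some $s\in I$. Either $I$ is a single point or (\ref{inc}) applies, so $s=t$ and $q=\pt{t}$.
\end{proof}

We will use the averages
$$
t_k\doteq\frac{p_{k+1}+\dots+p_m}{m-k},\quad 0\leq k<m,\qquad\frac{P_m}{m}=t_0\geq t_1\geq\dots\geq t_{m-1}=p_m.
$$

\begin{lemma}\label{feas}
Let $t\in I$. Then $\pt{t}\in\A$ and $\pt{t}_i=0$ for $i>n$. Let $j$ be the largest number in $\{1,\dots,m\}$ such that $t\leq t_{j-1}$, and let $r=P_m-P_{j-1}-(m-j)t$. Then
\begin{equation}\label{head}
(\pt{t}_1,\dots,\pt{t}_m)=(p_1,\dots,p_{j-1},r,t,\dots,t),\qquad t\leq r\leq p_j.
\end{equation}
If $(\varepsilon,\gamma)\neq(0,1)$ then $\pt{t}$ has finite support.
\end{lemma}

\begin{proof}
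For $k<m$, the inequality $P_k\leq M_t(k)$ is equivalent to $t\leq t_k$. So $L_t(k)=P_k$ for $k<j$ and $L_t(k)=M_t(k)$ for $j\leq k\leq m$. This gives the equality in (\ref{head}). We have $r\geq t$ because $t\leq t_{j-1}$, and $r\leq p_j$ because $L_t(j)\leq P_j$. Since $t\leq\pt{t}_i\leq\gamma p_i$ for $i\leq j$, it follows that
\begin{equation}\label{hcost}
\sum_{i\leq m}[\pt{t}_i-\gamma p_i]_+=c_m(t).
\end{equation}

For $i>m$ put
$$
\mu_i\doteq M_t(i)-M_t(i-1)=t-\big([c_i(t)-\varepsilon]_+-[c_{i-1}(t)-\varepsilon]_+\big).
$$
The sequence $[c_k(t)-\varepsilon]_+$ is nondecreasing and convex in $k$, and its increments do not exceed those of $c_k(t)$. So $\mu_i$ is non-increasing and
\begin{equation}\label{mu}
t\geq\mu_i\geq t-[t-\gamma p_i]_+=\min\{t,\gamma p_i\}\geq p_i.
\end{equation}
Thus, for $k\geq m$, the sequence $L_t(k)$ is nondecreasing and concave, with $P_k\leq L_t(k)\leq1$. Moreover, $\pt{t}_i\leq\mu_i\leq t$ for $i>m$. Together with (\ref{head}), this shows that $\pt{t}$ is a non-increasing probability distribution vanishing for $i>n$.

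By (\ref{mu}), whether $t\leq\gamma p_i$ or $t>\gamma p_i$, we have
$$
[\mu_i-\gamma p_i]_+=\mu_i-\min\{t,\gamma p_i\}=\min\{c_i(t),\varepsilon\}-\min\{c_{i-1}(t),\varepsilon\}.
$$
Summation gives $\sum_{i>m}[\pt{t}_i-\gamma p_i]_+\leq\varepsilon-c_m(t)$. Adding (\ref{hcost}), we obtain the second condition in (\ref{A}). The first one holds by (\ref{L}).

For the last claim we may assume $n=+\infty$. By (\ref{mu}) it suffices to find $i>m$ with $\mu_i>p_i$, since then $M_t(k)\geq1$ for large $k$. If $t>p_m$ then $\mu_{m+1}=t>p_{m+1}$. If $t=p_m$, take the first $i$ with $p_i<t$. For $\gamma>1$ we have $\mu_i\geq\min\{t,\gamma p_i\}>p_i$. For $\gamma=1$ and $\varepsilon>0$ we have $c_{i-1}(t)=0$, so $\mu_i=\min\{t,p_i+\varepsilon\}>p_i$.
\end{proof}

\begin{lemma}\label{dom}
Let $q\in\A$ and $t=\max\{p_m,\min\{q_{m+1},d_m\}\}$. Then $t\in I$ and $q\prec\pt{t}$.
\end{lemma}

\begin{proof}
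We first show that $t\in I$ and
\begin{equation}\label{hd}
Q_k\leq L_t(k)\quad(k\leq m),\qquad c_m(t)\leq\sum_{i\leq m}[q_i-\gamma p_i]_+.
\end{equation}
If $t=p_m$ this is clear, since $c_m(t)=0$ and $L_t(k)=P_k$ for $k\leq m$. If $t>p_m$ then $t\leq d_m$ and $q_i\geq t$ for $i\leq m+1$. So (\ref{A}) implies (\ref{tau}), whence $t\in I$. The second inequality in (\ref{hd}) is then immediate. The first follows from $Q_k\leq P_k$ and $Q_k\leq Q_m-(m-k)t\leq M_t(k)$.

Now let $k>m$. Suppose that $q_{m+1}>t$. Then $t\geq d_m$ by the choice of $t$, and $c_{m+1}(t)\leq\varepsilon$ by (\ref{A}). Hence $M_t(m+1)=P_m+t\geq1$ and $L_t(k)=1\geq Q_k$.

Suppose that $q_{m+1}\leq t$. Then for every $i>m$
$$
q_i\leq t\qquad\text{and}\qquad q_i\leq t-[t-\gamma p_i]_++[q_i-\gamma p_i]_+.
$$
By (\ref{A}) and (\ref{hd}) we have $\sum_{i>m}[q_i-\gamma p_i]_+\leq\varepsilon-c_m(t)$. Summing over $m<i\leq k$ and using $Q_m\leq P_m$, we get
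$$
Q_k\leq P_m+(k-m)t\qquad\text{and}\qquad Q_k\leq P_m+(k-m)t-c_k(t)+\varepsilon.
$$
So $Q_k\leq M_t(k)$, and hence $Q_k\leq L_t(k)$.
\end{proof}

\section{Main theorem}

For $t\in I$ define the state
$$
\rt{t}\doteq\sum_{i=1}^n\pt{t}_i|\varphi_i\rangle\langle\varphi_i|.
$$
We also define a finite set $V\subseteq I$. If $\tau\leq p_m$, let $V=I=\{p_m\}$. If $\tau>p_m$ then $(\varepsilon,\gamma)\neq(0,1)$, since otherwise $\tau\leq p_{m+1}$. So, by Lemma \ref{feas} and (\ref{inc}),
$$
R\doteq\max\{\rank\rt{p_m},\ \rank\rt{\tau}\}
$$
is finite and greater than $m$. In this case let $V$ consist of the endpoints of $I$ and those of the following points that lie in $I$:
\begin{itemize}
\item the averages $t_k$, $0<k<m$, and the numbers $\gamma p_i$, $i<R$;
\item the numbers $w_k\doteq\max\{t\,|\,c_k(t)\leq\varepsilon\}$, $m<k<R$;
\item the endpoints of the nonempty sets $\{t\in I\,|\,M_t(k)\geq1\}$, $m<k<R$.
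\end{itemize}
The last sets are intervals, because $M_t(k)$ is concave in $t$. Thus $V$ has fewer than $4R$ points, each determined by a piecewise linear equation.

\begin{theorem}\label{main}
Let $\rho$ be a state with the spectral representation (\ref{sp}). Let $1\leq m<\rank\rho$, $\,\varepsilon\in[0,1]$ and $\gamma\geq1$.

\smallskip
{\rm A)} For every Schur concave function $f$ on $\S(\H)$,
\begin{equation}\label{exact}
\inf\left\{f(\sigma)\,\left|\,\sigma\in U^\gamma_\varepsilon(\rho),\ \sigma\pmaj{m}\rho\right.\right\}=\inf_{t\in I}f(\rt{t}).
\end{equation}
In particular, if $\gamma=1$ and $f(\rho)$ is finite then
$$
D_f(\rho,m,\varepsilon)=\sup_{t\in I}\left\{f(\rho)-f(\rt{t})\right\}.
$$

{\rm B)} If $f$ is also quasi-concave then both infima in (\ref{exact}) are attained and are equal to $\,\min_{t\in V}f(\rt{t})$.

\smallskip
{\rm C)} No point of $I$ is superfluous in part {\rm A}: for each $t\in I$ there is a continuous Schur concave function $f_t$ such that $s\mapsto f_t(\rt{s})$ attains its minimum on $I$ only at $s=t$.
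\end{theorem}

\begin{remark}
Part A requires no continuity or finiteness of $f$. By Proposition \ref{front}, if $\tau>p_m$ then no single state gives the value of (\ref{exact}) for all Schur concave functions. Indeed, applying such a formula to the functions $-K_{m-1}$, $-K_m$ and $-K_{m+1}$ would give a state whose $m$-th and $(m+1)$-th eigenvalues are $p_m$ and $\tau>p_m$. So a bound of the form (\ref{old}) cannot be made exact by a better choice of the comparison state.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
A) The state $\rt{t}$ is diagonal in the basis $\{\varphi_i\}$, so $\Tr[\rt{t}-\gamma\rho]_+=\sum_i[\pt{t}_i-\gamma p_i]_+$. By Lemma \ref{feas} this state is admissible in the l.h.s. of (\ref{exact}). Conversely, by (\ref{Mir}) the spectrum of any admissible $\sigma$ belongs to $\A$. Lemma \ref{dom} gives $t\in I$ with $\sigma\prec\rt{t}$, and then $f(\sigma)\geq f(\rt{t})$.

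B) By Lemma \ref{aff} below, every $\rt{t}$ is a convex combination of two states $\rt{v}$, $\rt{v'}$ with $v,v'\in V$. Hence $f(\rt{t})\geq\min\{f(\rt{v}),f(\rt{v'})\}$.

C) If $I$ is a single point there is nothing to prove. Otherwise put
$$
f_t(\sigma)=\max\{P_m-t-K_{m-1}(\sigma),\ P_m+t-K_{m+1}(\sigma)\}.
$$
This function is continuous and Schur concave, and $f_t(\rt{s})=|s-t|$ by (\ref{inc}).
\end{proof}

\begin{lemma}\label{aff}
The map $t\mapsto\rt{t}$ is affine on each closed interval between neighboring points of $V$.
\end{lemma}

\begin{proof}
Let $\tau>p_m$. It suffices to check that each function $t\mapsto L_t(k)$ is affine on these intervals. For $k=0$ and $k=m$ it is constant. For $0<k<m$ it is affine on either side of $t_k$.

Let $k\geq R$. The concave function $t\mapsto M_t(k)$ is at least $1$ at both ends of $I$. So $L_t(k)=1$ on $I$.

Let $m<k<R$. The function $c_k$ is piecewise affine with breaks only at $\gamma p_1,\dots,\gamma p_k$. Passing to $[c_k-\varepsilon]_+$ can add only the break $w_k$. Taking the minimum of $M_t(k)$ and $1$ can add only the endpoints of $\{t\in I\,|\,M_t(k)\geq1\}$.
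\end{proof}

In the rest of this section $\gamma=1$. The state $\rho_{m,\varepsilon}$ in (\ref{old}) is diagonal in the basis $\{\varphi_i\}$. Its diagonal entries, taken in this order, have the partial sums
\begin{equation}\label{rme}
P_k\quad(k\leq m),\qquad\min\{1,P_k+\varepsilon\}\quad(k>m).
\end{equation}
Every $q\in\A$ satisfies $Q_k\leq P_k+\varepsilon$. Hence $\rt{t}\prec\rho_{m,\varepsilon}$ for all $t\in I$, and Theorem \ref{main} contains (\ref{old}). It is shown in \cite{Sh} that (\ref{old}) is an equality if
\begin{equation}\label{gap}
p_{m+1}+\min\{\varepsilon,d_{m+1}\}\leq p_m.
\end{equation}
For the usual entropies this turns out to be the only case of equality.

\begin{corollary}\label{strict}
Let $f$ be quasi-concave and strictly Schur concave, let $f(\rho)$ be finite, and let $1\leq m<\rank\rho$. Then equality holds in (\ref{old}) if and only if (\ref{gap}) holds.
\end{corollary}

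\begin{proof}
The l.h.s. of (\ref{gap}) is the $(m+1)$-th diagonal entry of $\rho_{m,\varepsilon}$. If (\ref{gap}) holds then the diagonal entries are non-increasing, so $\rho_{m,\varepsilon}$ is admissible in (\ref{D}).

If (\ref{gap}) fails then $\varepsilon>0$, so $\rho_{m,\varepsilon}$ and all the states $\rt{t}$ have finite rank. Moreover, $K_m(\rho_{m,\varepsilon})>P_m=K_m(\rt{t})$. Hence $f(\rt{t})>f(\rho_{m,\varepsilon})$ for all $t\in I$, and it remains to apply Theorem \ref{main}B.
\end{proof}

We end the section with a criterion for the vanishing of (\ref{D}). Let $s$ be the multiplicity of $p_1$. If $s=n$ then $\sigma\pmaj{1}\rho$ implies $\sigma\prec\rho$, and (\ref{D}) is identically zero.

\begin{proposition}\label{van}
Let $f$ be Schur concave, let $f(\rho)$ be finite, and let $s<n$. Then $D_f(\rho,m,\varepsilon)\to0$ as $\min\{\varepsilon,1/m\}\to0$ if and only if
\begin{equation}\label{crit}
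\lim_{\delta\to0^+}f(\rho_{s,\delta})=f(\rho).
\end{equation}
\end{proposition}

\begin{proof}
Let $m\in\N$ be arbitrary, let $\sigma$ be admissible in (\ref{D}), and put $\delta=\min\{\varepsilon,d_m\}$. For $k\leq s$ we have $K_k(\sigma)\leq kp_1=P_k$. For all $k$ we have $K_k(\sigma)\leq P_k+\varepsilon$ by (\ref{Mir}). We also have $K_k(\sigma)\leq P_k+d_m$, since $P_k+d_m\geq1$ for $k>m$. By (\ref{rme}) it follows that $\sigma\prec\rho_{s,\delta}$. Thus
$$
0\leq D_f(\rho,m,\varepsilon)\leq f(\rho)-f(\rho_{s,\delta}),
$$
which proves that (\ref{crit}) is sufficient.

For $0<\delta\leq p_s-p_{s+1}$, the state $\rho_{s,\delta}$ majorizes $\rho$, lies in $U^1_\delta(\rho)$ and has largest eigenvalue $p_1$. So $0\leq f(\rho)-f(\rho_{s,\delta})\leq D_f(\rho,1,\delta)$, which proves that (\ref{crit}) is necessary.
\end{proof}

\textbf{Note:} The states $\rho_{s,\delta}$ majorize $\rho$ and tend to $\rho$ as $\delta\to0$. So each of the two semicontinuity assumptions in \cite[Theorem 1]{Sh} implies (\ref{crit}).

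\section{Application to the von Neumann entropy}

\subsection{General results}

Assume that $S(\rho)$ is finite. For every $\varepsilon$, Theorem \ref{main}B with $\gamma=1$ gives
$$
D_S(\rho,m,\varepsilon)=S(\rho)-\min_{t\in V}S(\rt{t}).
$$
We examine in detail the case $\varepsilon=1$, $\gamma=1$, that is, the quantity
$$
D_m(\rho)\doteq\sup\left\{S(\rho)-S(\sigma)\,\left|\,\sigma\pmaj{m}\rho\right.\right\}.
$$
Put
$$
\Phi_j(t)\doteq\sum_{j<i\leq n}p_i\ln\frac{t}{p_i}.
$$
In this notation, the bound (\ref{old}) reads $D_m(\rho)\leq\Phi_m(d_m)$; see \cite[Corollary 2]{Sh}.

\begin{proposition}\label{ent}
Let $S(\rho)<+\infty$ and $1\leq m<\rank\rho$. Then $\tau=\min\{P_m/m,d_m\}$. Let $W$ be the finite set of those points of $I$ that have the form $t_k$ or $d_m/l$, $l\in\N$. For $t\in I$ take $j$ and $r$ from Lemma \ref{feas}, and let $r'=d_m-t\lfloor d_m/t\rfloor$. Then
\begin{equation}\label{Dm}
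D_m(\rho)=\max_{t\in W}\left\{\Phi_{j-1}(t)-t\eta(r/t)-t\eta(r'/t)\right\}.
\end{equation}
Moreover,
\begin{equation}\label{two}
\max_{0\leq k<m}\left\{\Phi_k(t_k)-t_k/e\right\}\leq D_m(\rho)\leq\max_{0\leq k<m}\Phi_{k+1}(t_k)
\end{equation}
and
\begin{equation}\label{Psi}
D_m(\rho)\leq\max_{p_m\leq t\leq p_1}\Psi(t),\qquad\Psi(t)\doteq\sum_ip_i\left[\ln\frac{t}{p_i}\right]_+-\sum_{i\leq m}[t-p_i]_+.
\end{equation}
\end{proposition}

\begin{proof}
The first two conditions in (\ref{tau}) imply $c_{m+1}(t)\leq(m+1)t\leq1$. This gives the value of $\tau$. If $t\in I$, $k>m$ and $c_k(t)>1$, then $M_t(k)\geq P_m-c_m(t)+1\geq1$, because $c_m(t)\leq mt\leq P_m$. Hence $L_t(k)=\min\{1,P_m+(k-m)t\}$ for all $k>m$, and
$$
\pt{t}=(p_1,\dots,p_{j-1},r,t,\dots,t,r',0,\dots).
$$
This vector is affine in $t$ between neighboring points of $W$, and $W$ contains the endpoints of $I$. With $g(x)=x\ln(x/t)$ we have
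\begin{equation}\label{diff}
S(\rho)-S(\rt{t})=\sum_i\big(g(\pt{t}_i)-g(p_i)\big)=\Phi_{j-1}(t)+g(r)+g(r').
\end{equation}
So (\ref{Dm}) follows from Theorem \ref{main}A and the concavity of $S$.

Since $r'<t\leq r\leq p_j$, we have $g(r')\leq0$ and $g(r)\leq g(p_j)$. Therefore (\ref{diff}) is at most $\Phi_j(t)\leq\Phi_j(t_{j-1})$. This is the upper bound in (\ref{two}).

For the lower bound, consider the distribution $(p_1,\dots,p_k,t_k,\dots,t_k,r'',0,\dots)$, where $0\leq r''<t_k$ is fixed by normalization. It is non-increasing and has at most $n$ nonzero entries, since $t_k\geq p_m$. Its first $m$ entries are obtained from $p_1,\dots,p_m$ by averaging $p_{k+1},\dots,p_m$. So it is the spectrum of a state $\sigma\pmaj{m}\rho$. For this state $S(\rho)-S(\sigma)=\Phi_k(t_k)-t_k\eta(r''/t_k)$, and $\eta\leq1/e$.

To prove (\ref{Psi}), we estimate the sum in (\ref{diff}) term by term. If $i\leq m$ and $p_i\geq t$ then $t\leq\pt{t}_i\leq p_i$. Since $g'\geq1$ on $[t,+\infty)$, the $i$-th term is at most $\pt{t}_i-p_i$. These differences add up to $-\sum_{i\leq m}[t-p_i]_+$, because $L_t(m)=P_m$ and $\pt{t}_i=t$ for the remaining $i\leq m$. For every other index we have $\pt{t}_i\leq t$ and $p_i\leq t$, so the $i$-th term is at most $-g(p_i)=p_i[\ln(t/p_i)]_+$. Finally, $I\subseteq[p_m,p_1]$.
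\end{proof}

\begin{example}\label{four}
Let $\rho$ have the spectrum $(0.7,0.1,0.1,0.1)$ and let $m=2$. Then $I=[0.1,0.2]$, $\,\pt{t}=(0.8-t,t,t,0.2-t)$ and $W=\{0.1,0.2\}$. The entropies at these two points are $S(\rho)=0.940\ldots$ and $0.950\ldots$ So $D_2(\rho)=0$, although $\rho$ does not majorize $\rt{0.2}$. The bound (\ref{old}) gives $0.2\ln2$.
\end{example}

Let $\rho_N$ be the Gibbs state of an oscillator with mean number of quanta $N>0$. Its spectrum is $p_i=(1-z)z^{i-1}$, where $z=N/(N+1)$. Put $\lambda=-\ln z$. Then $d_k=z^k=Np_k$,
\begin{equation}\label{G}
\begin{gathered}
S_N\doteq S(\rho_N)=\ln(N+1)+N\lambda=\ln N+(N+1)\lambda,\\
\Phi_k(t)=z^k\big(S_N+\ln(t/z^k)\big).
\end{gathered}
\end{equation}
So (\ref{old}) gives $D_m(\rho_N)\leq z^mS_N$. By Corollary \ref{strict}, this is an equality exactly when $N\leq1$. For larger $N$, the unbounded factor $S_N$ can be replaced by an absolute constant.

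\begin{corollary}\label{Gibbs}
For all $N\geq1$ and $m\in\N$,
\begin{equation}\label{Gb}
z^m\ln2\leq D_m(\rho_N)\leq(8/e-1)z^m<2z^m,\qquad D_1(\rho_N)<1.
\end{equation}
Moreover, as $N\to+\infty$, uniformly in $m\geq3(N+1)$,
$$
z^{-m}D_m(\rho_N)\to\kappa\doteq\sup_{x>0}G(x),\qquad G(x)\doteq e^x\left(1+\ln\frac{1-e^{-x}}{x}\right).
$$
Numerically, $\kappa\approx1.54$.
\end{corollary}

\begin{proof}
The state $\rt{p_m}$ keeps the first $m$ eigenvalues and places the remaining weight $z^m$ on $\lceil N\rceil$ levels. Hence
$$
D_m(\rho_N)\geq z^m(S_N-\ln\lceil N\rceil)\geq z^mN\lambda\geq z^m\ln2.
$$
By (\ref{two}) and (\ref{G}), $D_1(\rho_N)\leq\Phi_1(p_1)=N\lambda<1$.

For the upper bound we use (\ref{Psi}). Extend the formula for $p_i$ to all integers $i$, and include the new indices in both sums defining $\Psi$. This does not change $\Psi$ on $[p_m,p_1]$. For $a\in\N$, $k=m-a$ and $t\in J_a\doteq[p_{k+1},p_k]$ we have
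$$
\Psi(t)=z^k\big(S_N+\ln(t/z^k)\big)-at+z^k-z^m,\qquad\Psi'(t)=\frac{z^k}{t}-a\in[N-a,N+1-a].
$$
So the maximum of $\Psi$ on $[p_m,+\infty)$ is attained on $J_a$ with $a=\lceil N\rceil$. For this $a$, we maximize the displayed expression over all $t>0$ and then use $y\leq e^{y-1}$. This gives
$$
z^{-m}D_m(\rho_N)+1\leq e^{\lambda a}(S_N-\ln a)\leq\exp(\lambda a+S_N-\ln a-1).
$$
The exponent is a convex function of $a\in[N,N+1]$. By (\ref{G}), it equals $(2N+1)\lambda-1$ at both endpoints. The function
$$
(2N+1)\lambda=2\sum_{l\geq0}\frac{(2N+1)^{-2l}}{2l+1}
$$
decreases with $N$, so it is at most $3\ln2$. This proves (\ref{Gb}).

For the limit put $x=(m-k)\lambda$ and $\theta=S_N+\ln\lambda-1$. Both $\lambda$ and $\theta$ tend to zero as $N\to+\infty$. Since $t_k=z^k\lambda(1-e^{-x})/x$, we have
$$
\frac{\Phi_k(t_k)}{z^m}=G(x)+\theta e^x,\qquad\frac{\Phi_{k+1}(t_k)}{z^m}=z\big(G(x)+(\theta+\lambda)e^x\big),\qquad\frac{t_k}{z^m}\leq\lambda e^x.
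$$
For $x\geq3$ we have $G(x)\leq e^x(1-\ln3)<0$. So the terms of (\ref{two}) with $x\geq3$ are negative for large $N$. On $(0,3]$ the function $G$ is uniformly continuous, with $G(0^+)=1$. The points $\lambda,2\lambda,\dots,m\lambda$ form a $\lambda$-net of this interval, because $m\lambda\geq m/(N+1)\geq3$. So both sides of (\ref{two}), divided by $z^m$, tend to $\kappa$ uniformly.
\end{proof}

For slowly decreasing spectra the improvement concerns the rate of convergence itself.

\begin{corollary}\label{power}
Let $p_i\sim Ci^{-\beta}$ as $i\to+\infty$, where $C>0$ and $\beta>1$. Then, as $m\to+\infty$,
$$
D_m(\rho)\sim\kappa_\beta\,d_m,\qquad\text{whereas}\qquad\Phi_m(d_m)\sim d_m\ln m.
$$
Here $\kappa_\beta\doteq\sup_{0<x<1}G_\beta(x)\in(0,+\infty)$ and
$$
G_\beta(x)\doteq x^{1-\beta}\left(\frac{\beta}{\beta-1}+\ln a(x)\right),\qquad a(x)\doteq\frac{x-x^\beta}{(\beta-1)(1-x)}.
$$
In particular, $\kappa_2=e$.
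\end{corollary}

\begin{proof}
For $k\geq1$ write
$$
\Phi_k(t)=d_k\big(\ln(t/p_k)+\nu_k\big),\qquad\nu_k=\frac1{d_k}\sum_{i>k}p_i\ln\frac{p_k}{p_i}.
$$
Comparison of sums with integrals gives
$$
d_k\sim\frac{kp_k}{\beta-1},\qquad\nu_k\to(\beta-1)\int_1^{+\infty}\beta y^{-\beta}\ln y\,dy=\frac{\beta}{\beta-1}.
$$
The asymptotics of $\Phi_m(d_m)$ follows.

There is a constant $C'$ such that $t_k\leq d_k/(m-k)\leq C'p_{k+1}(k+1)/(m-k)$ for $0\leq k<m$. The numbers $\nu_k$ are bounded. So, for sufficiently small $x_0>0$ and all large $m$,
$$
\Phi_k(t_k)\leq\Phi_{k+1}(t_k)<0\qquad\text{for }k\leq x_0m.
$$
We choose $x_0$ so that also $G_\beta<0$ on $(0,x_0]$.

The number $a(x)$ is the average of $(y/x)^{-\beta}$ over $y\in[x,1]$. Hence, uniformly in $x=k/m\in[x_0,1)$,
$$
\frac{t_k}{p_k}=a(x)+o(1),\qquad\frac{d_k}{d_m}=x^{1-\beta}+o(1),\qquad\frac{p_{k+1}}{p_k}=1+o(1),\qquad\frac{p_k}{d_m}=O(1/m).
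$$
So the $k$-th terms on both sides of (\ref{two}) are equal to $d_m(G_\beta(x)+o(1))$. The function $G_\beta$ extends continuously to $[x_0,1]$, with $G_\beta(1)=\beta/(\beta-1)>0$. The claim about $D_m(\rho)$ follows. Finally, $G_2(x)=(2+\ln x)/x$ has the maximum $e$ at $x=1/e$.
\end{proof}

\subsection{On the $\varepsilon$-sufficient majorization rank}

In this subsection $\varepsilon$ denotes a relative error, not a distance. For a mixed state with finite entropy, the \emph{$\varepsilon$-sufficient majorization rank} and its upper bound are defined in \cite{Sh} as
$$
\begin{aligned}
mr_\varepsilon(\rho)&=1+\inf\{m\in\N\,|\,D_m(\rho)\leq\varepsilon S(\rho)\},\\
\widehat{mr}_\varepsilon(\rho)&=1+\inf\{m\in\N\,|\,\Phi_m(d_m)\leq\varepsilon S(\rho)\}.
\end{aligned}
$$
Formula (\ref{Dm}) determines $mr_\varepsilon(\rho)$ itself. Inverting the estimates in Corollaries \ref{Gibbs} and \ref{power}, we obtain the following.

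\begin{corollary}\label{mr}
{\rm A)} Let $N\geq1$ and $\varepsilon\in(0,1)$. Then
$$
F(\ln2)\leq mr_\varepsilon(\rho_N)\leq F(2),\qquad F(u)\doteq1+\max\left\{1,\left\lceil\frac1\lambda\ln\frac{u}{\varepsilon S_N}\right\rceil\right\}.
$$
If $\varepsilon S_N\geq1$, in particular if $N\geq e^{1/\varepsilon}$, then $mr_\varepsilon(\rho_N)=2$. By contrast, $\widehat{mr}_\varepsilon(\rho_N)>N\ln(1/\varepsilon)$.

\smallskip
{\rm B)} If $p_i\sim Ci^{-\beta}$ with $C>0$ and $\beta>1$ then, as $\varepsilon\to0^+$,
$$
mr_\varepsilon(\rho)\sim\left(\frac{\kappa_\beta C}{(\beta-1)S(\rho)\,\varepsilon}\right)^{1/(\beta-1)},\qquad\frac{\widehat{mr}_\varepsilon(\rho)}{mr_\varepsilon(\rho)}\to+\infty.
$$
\end{corollary}

\begin{proof}
Part A follows from (\ref{Gb}), the equality $\Phi_m(d_m)=z^mS_N$, and the inequalities $S_N>\ln N$ and $\lambda<1/N$. Part B follows from Corollary \ref{power}, since $D_m(\rho)$ and $\Phi_m(d_m)$ are positive and $d_m\sim Cm^{1-\beta}/(\beta-1)$.
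\end{proof}

\textbf{Note:} It is remarked in \cite[Section 5.2]{Sh} that $mr_0(\rho)=\rank\rho$ for mixed states of finite rank. This is true of $\widehat{mr}_0$, but not always of $mr_0$: the state in Example \ref{four} has rank $4$ and $mr_0(\rho)\leq3$.

\section{Applications to Schur concave functions of probability distributions}

Consider probability distributions on a fixed finite or countable set. Majorization and partial majorization are defined through non-increasing rearrangements. Let $\bar p$ be such a distribution, with positive entries $p_1\geq p_2\geq\dots$, and let $m$ be less than the number of these entries. Let $\bar p^{(t)}$ be the distribution that assigns the probability $\pt{t}_i$ to the outcome carrying $p_i$.

Inequality (\ref{Mir}), applied to diagonal states, shows that rearranging both distributions does not increase the sum $\sum_x[\bar q(x)-\gamma\bar p(x)]_+$. The results of Section 3 concern only sequences. So the proof of Theorem \ref{main} gives
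$$
\inf\Big\{f(\bar q)\,\Big|\,\bar q\pmaj{m}\bar p,\ \sum_x[\bar q(x)-\gamma\bar p(x)]_+\leq\varepsilon\Big\}=\inf_{t\in I}f(\bar p^{(t)})
$$
for every Schur concave function $f$ of a distribution, every $\varepsilon\in[0,1]$ and every $\gamma\geq1$. For $\gamma=1$ the second constraint is a bound on the total variation distance. If $f$ is quasi-concave then $I$ can be replaced by $V$. The results of Section 5 hold for the Shannon entropy with the same proofs.

\section{Concluding remarks}

For $1\leq m<\rank\rho$, the maximal spectra of the states in $U^\gamma_\varepsilon(\rho)$ that are $m$-partially majorized by $\rho$ form either a single point or a polygonal arc with finitely many vertices (Proposition \ref{front} and Lemma \ref{aff}). This gives the exact value of (\ref{D}) as a one-dimensional extremum for every Schur concave function with finite $f(\rho)$. For quasi-concave functions it gives the value as a finite maximum (Theorem \ref{main}).

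The estimate (\ref{old}) of \cite{Sh} is exact under the spectral gap condition (\ref{gap}). For the von Neumann, R\'enyi and Tsallis entropies it is exact only then (Corollary \ref{strict}). Corollaries \ref{Gibbs}--\ref{mr} show that, when this condition fails, the true entropy loss and the true sufficient majorization rank can be of a smaller order than the earlier estimates.

Our argument uses the special form of the hockey-stick constraint, under which the cost of a plateau of height $t$ is measured by the single function $c_k(t)$. We have not treated vicinities defined by the fidelity or by the relative entropy.

\end{document}
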